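\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{\noindent{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\Eff}{Eff}

\begin{document}

\title{Visibility conditions characterizing regions of weak minimizers in set optimization}
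\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which compact sets occur as the set of all weak minimizers of a set optimization problem with compact convex values. For continuous, semistrictly quasiconvex scalarizations, a plane region bounded by a piecewise $C^1$ Jordan curve without cusps occurs if and only if, from each boundary point, some ray leaves the region transversally and never returns. For smooth, strongly pseudoconvex scalarizations, we characterize the regions in $\R^n$ with $C^{1,1}$ boundary that occur. The criterion is a multi-point version of the planar one, and the planar one fails in $\R^3$.\\
In both cases finitely many strongly convex functions suffice, so the same conditions characterize efficient regions in vector optimization. Arbitrary compact subsets of the plane are settled up to approximation from outside.
\end{abstract}

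\section{Introduction}

For a scalar variational inequality with a continuous monotone operator, the Stampacchia and Minty formulations have the same solutions \cite{Minty}. The Minty formulation exhibits the solution set as an intersection of half-spaces, so this set is closed and convex. Conversely, every nonempty closed convex set in $\R^n$ is the set of minimizers of its squared distance function. The possible shapes of a solution set are therefore completely known in the scalar case.

With several criteria, solution sets need not be convex. Most of what is known about them is topological: they are connected, contractible or diffeomorphic to a simplex under suitable assumptions, see e.g.\ \cite{ChenHan}, \cite{Hamada}, \cite{Warburton}. Their geometry has been described in terms of subproblems \cite{Ward}, and computed for special objectives such as distances \cite{Kuhn} and convex quadratics \cite{Auger}. In the inverse direction, graphs of continuous maps are solution sets of parametric convex programs \cite{BDN}, and objectives that need not be convex can be fitted to given critical points \cite{GebkenPeitz}. We know of no earlier criterion that decides whether a given nonconvex region is the solution set of some convex problem.

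The Minty principle was carried over to vector optimization in \cite{Giannessi}, \cite{CGR}, and to set optimization in \cite{CHS}, \cite{CS}. Crespi, Rocca and Schrage \cite{CRS} proved, under convexity, compactness and continuity assumptions, that the weak minimizers of a set-valued function are exactly the solutions of scalarized Stampacchia and Minty inequalities. Their Minty inequality has a geometric consequence. If all scalarizations have a positive derivative at $x$ in a direction $v$, then no point $x+tv$ with $t>0$ solves it. So the complement of the solution set is a union of rays, where in the scalar case it is a union of half-spaces.

In this paper we prove converses of that observation. Let $S$ be a plane region bounded by a piecewise $C^1$ Jordan curve without cusps. Theorem \ref{thm:plane} shows that $S$ is a set of weak minimizers, for compact convex values and continuous semistrictly quasiconvex scalarizations, exactly when each boundary point can be seen from infinity along a transversal ray. For simple polygons, this is the weak external visibility that Toussaint and Avis \cite{TA} studied in connection with convex hull algorithms. An arbitrary compact set in the plane can be approximated from outside by solution sets exactly when it is connected and its complement is a union of rays (Theorem \ref{thm:approx}). In any dimension, Theorem \ref{thm:space} characterizes the regions with $C^{1,1}$ boundary that occur for smooth, strongly pseudoconvex scalarizations. There, single rays have to be replaced by a condition on all compact subsets of the boundary. In each of these results the realizing problem can be chosen with finitely many strongly convex criteria, or with values that are polytopes in $\R^2$.

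The difference between the plane and higher dimensions recalls revealed preference theory, where the weak axiom implies the strong one for two goods \cite{Rose} but not for three \cite{Gale}. We also borrow from utility theory the idea of building a convex function layer by layer with rapidly growing weights, compare \cite{Kannai}, \cite{RichterWong}. The smooth convex extension theorem that we need is due to Azagra and Mudarra \cite{AM}.

Section 2 fixes the setting and collects necessary conditions. Section 3 constructs the objectives and proves the characterizations, with applications to vector optimization and examples showing their limits. Section 4 lists what remains open. An elementary lemma on corners of plane regions is proved in the Appendix.

\section{Preliminaries}

Throughout, $n\ge2$ and $B$ is the closed Euclidean unit ball of $\R^n$. A \emph{continuum} is a nonempty compact connected set. A \emph{ray} is a pair $(x,v)$ with $v\ne0$, and also the set $\{x+tv\mid t\ge0\}$. Its \emph{origin} is $x$, and its \emph{opposite ray} is $(x,-v)$. Sets of rays carry the topology of $\R^n\times\R^n$.

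Let $Y$ be a locally convex Hausdorff space, and let $C\ne Y$ be a closed convex cone with a point $e\in\Int C$. The base $W^*=\{w\in C^+\mid w(e)=1\}$ of the positive dual cone is equicontinuous and weak$^*$ compact. We consider functions $F:\R^n\to\mathcal P(Y)$ such that every $F(x)$ is nonempty and compact and every $F(x)+C$ is convex. The \emph{scalarizations} of $F$ are
\[
\vp_w(x)=\min\{w(y)\mid y\in F(x)\},\qquad w\in W^*.
\]
Write $y\prec x$ if $F(x)+U\subseteq F(y)+C$ for some neighborhood $U$ of $0$. By separation and compactness (see \cite[Section 2]{CRS}),
\begin{equation}\label{eq:dom}
y\prec x\quad\Longleftrightarrow\quad \vp_w(y)<\vp_w(x)\ \text{ for all }w\in W^*.
\end{equation}
A point $x$ is a \emph{weak minimizer} if there is no $y\prec x$. The set of weak minimizers is denoted by $\WMin F$. For single-valued $F$ it is the weakly efficient set.

\begin{definition}
The function $F$ is \emph{admissible} if $(w,x)\mapsto\vp_w(x)$ is continuous and every $\vp_w$ is semistrictly quasiconvex. The latter means that $\vp_w(y)<\vp_w(x)$ implies $\vp_w(z)<\vp_w(x)$ for all $z$ strictly between $x$ and $y$.

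An admissible $F$ is \emph{regular} if $\nabla\vp_w(x)$ exists and is continuous in $(w,x)$, and if on each ball there are $0<\mu\le L$, independent of $w$, such that $\nabla\vp_w$ is $L$-Lipschitz and
\begin{equation}\label{eq:spc}
\vp_w(y)\le\vp_w(x)\quad\Longrightarrow\quad\ip{\nabla\vp_w(x)}{y-x}\le-\mu|y-x|^2 .
\end{equation}
\end{definition}

Every $C$-convex $F$ is admissible. So is every Hausdorff continuous $F$ with lower Dini pseudoconvex scalarizations, see \cite[Appendix]{CRS}. The scalarizations of an admissible function are quasiconvex. For regular $F$, \eqref{eq:dom}, \eqref{eq:spc} and the compactness of $W^*$ give the Stampacchia principle in the form
\begin{equation}\label{eq:svi}
x\notin\WMin F\quad\Longleftrightarrow\quad\exists v\ \forall w\in W^*:\ \ip{\nabla\vp_w(x)}{v}>0 .
\end{equation}

Let $\cF$ be the class of strongly convex functions on $\R^n$ with Lipschitz gradient. Each $f=(f_1,\dots,f_m)\in\cF^m$ is regular for $C=\R^m_+$. Its efficient and weakly efficient points coincide, and they are the minimizers of the convex combinations of the $f_i$. We denote this set by $\Eff f$. It is a continuous image of a simplex, hence a continuum.

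The first lemma is the derivative-free form of the observation made in the Introduction.

\begin{lemma}\label{lem:rays}
Let $F$ be admissible and $S=\WMin F$.
\begin{enumerate}[(i)]
\item Every $x\notin S$ is the origin of a ray that misses $S$.
\item There is a closed set $\cL$ of rays with unit directions, whose set of origins is $\partial S$, such that each ray of $\cL$ misses $\Int S$ and meets $S$ in a connected set.
\end{enumerate}
\end{lemma}
\proof
(i) Choose $y\prec x$ and put $v=(x-y)/|x-y|$. Since $\vp_w$ is quasiconvex and $\vp_w(y)<\vp_w(x)$, the function $\vp_w$ is nondecreasing along $(x,v)$. Hence $y\prec z$ for every $z$ on this ray.

(ii) Let $\cL$ consist of the limits of the rays just constructed whose origins lie in $\partial S$. Every boundary point is the origin of such a limit, and the limit misses $\Int S$. By continuity, all $\vp_w$ are nondecreasing along it. So if one of its points belongs to $S$, then by \eqref{eq:dom} all earlier points do.
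\pend

Connectedness of weakly efficient sets is classical \cite{Warburton}. We need it with some additional information.

\begin{lemma}\label{lem:conn}
Let $F$ be admissible, let $S=\WMin F$ be compact, and let $a,b\in S$. There is a continuum $Z\subseteq S$ containing $a$ and $b$ with the following property. For every $c\in Z$ there are continua $Z_-,Z_+\subseteq S$ such that
\[
a,c\in Z_-,\qquad b,c\in Z_+,\qquad \co Z_-\cap\co Z_+\subseteq S .
\]
\end{lemma}
\proof
For $s\in S$ put
\begin{equation}\label{eq:psi}
\psi_s(x)=\max_{w\in W^*}\bigl(\vp_w(x)-\vp_w(s)\bigr).
\end{equation}
This function is continuous and quasiconvex, $\psi_s\ge0=\psi_s(s)$, and $y\prec x$ implies $\psi_s(y)<\psi_s(x)$. Let $D$ be a closed ball with $S\subseteq\Int D$. Let $m(\tau)$ be the minimum of $\max\{\psi_a,\psi_b+\tau\}$ on $D$, and let $M_\tau$ be the set where it is attained. The sets $M_\tau$ are nonempty, convex and compact, and $\tau\mapsto M_\tau$ has a closed graph. Their union over a compact interval is therefore a continuum. For large $T$ we have $a\in M_{-T}$ and $b\in M_T$. Put $Z=\bigcup_{|\tau|\le T}M_\tau$.

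Suppose $x\in M_\tau\cap\Int D$ and $y\prec x$. Semistrict quasiconvexity then gives points $z\prec x$ in $D$, which is impossible. Thus $Z\subseteq S\cup\partial D$, and $Z\subseteq S$ because $Z$ is connected.

Given $c\in M_\sigma$ with $|\sigma|\le T$, let $Z_-$ and $Z_+$ be the unions over $[-T,\sigma]$ and $[\sigma,T]$. The function $m(\tau)$ is nondecreasing and $m(\tau)-\tau$ is nonincreasing. Hence $\psi_a\le m(\sigma)$ on $\co Z_-$ and $\psi_b+\sigma\le m(\sigma)$ on $\co Z_+$. The intersection of the two hulls lies in $M_\sigma$.
\pend

Any finite number of criteria can be encoded by sets in the plane.

\begin{lemma}\label{lem:values}
For every $f\in\cF^m$ there is a regular, $\R^2_+$-convex function $F$, whose values are polytopes in $\R^2$, such that $\WMin F=\Eff f$.
\end{lemma}
\proof
We may assume $m\ge2$. We first make the differences $f_i-f_j$ bounded. Choose $R$ with $\Eff f\subseteq\Int(RB)$, and let $q(x)=\Lambda(|x|^2-4R^2)$. For large $\Lambda$ we have $q<f_i-1$ on $RB$ and $q>f_i+1$ outside $3RB$. Let $\sigma$ be smooth and convex with $\sigma(t)=|t|$ for $|t|\ge1$. The smoothed maximum $\frac12\bigl(f_i+q+\sigma(f_i-q)\bigr)$ belongs to $\cF$, equals $f_i$ on $RB$, and equals $q$ outside $3RB$. Replacing each $f_i$ by this function changes the minimizer of no convex combination.

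Put $\lambda_i=(i-1)/(m-1)$. Let $u_x:[0,1]\to\R$ be the piecewise affine interpolant of the values $u_x(\lambda_i)=f_i(x)-\Lambda'\lambda_i^2$. For large $\Lambda'$, it is concave for every $x$. Define $y_i(x)\in\R^2$ by $u_x(\lambda)=\ip{(\lambda,1-\lambda)}{y_i(x)}$ on $[\lambda_i,\lambda_{i+1}]$, and put
\[
F(x)=\co\{y_1(x),\dots,y_{m-1}(x)\}.
\]
By concavity, $\vp_{(\lambda,1-\lambda)}(x)=u_x(\lambda)$. Up to constants, the scalarizations are thus the convex combinations of two consecutive $f_i$. All assertions follow.
\pend

\begin{proposition}\label{prop:ext}
Let $E\subseteq\R^n$ and $g:E\to\R$, and let $p:E\to\R^n$ be Lipschitz. Assume that, for some $\mu>0$,
\[
g(y)-g(x)-\ip{p(x)}{y-x}\ge\mu|y-x|^2\qquad(x,y\in E).
\]
Then some $f\in\cF$ satisfies $f=g$ and $\nabla f=p$ on $E$.
\end{proposition}
\proof
By \cite{AM}, a pair $(g,p)$ extends to a convex function with Lipschitz gradient if, for some $M>0$, the left-hand side above is at least $|p(y)-p(x)|^2/(2M)$ for all $x,y\in E$. Apply this to $g-\frac\mu2|x|^2$ and $p-\mu x$, and add $\frac\mu2|x|^2$ to the extension.
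\pend

\section{Main results}

\subsection{Construction of convex objectives}

We look for convex functions that increase along prescribed rays and are minimal at a prescribed point.

\begin{definition}
A compact set $\cR$ of rays \emph{can be peeled to} $s\in\R^n$ if the following holds. For every compact $\cR'\subseteq\cR$ that has an origin different from $s$, there is a linear functional $\ell$ such that
\[
\ell(s)<\max\{\ell(x)\mid(x,v)\in\cR'\},
\]
and $\ell(v)>0$ for every $(x,v)\in\cR'$ at which this maximum is attained.
\end{definition}

\begin{lemma}\label{lem:peel}
Assume that $\cR$ can be peeled to $s$, and let $r>0$. There is a convex function $h$ with Lipschitz gradient that vanishes on a neighborhood of $s$ and satisfies $\ip{\nabla h(x)}{v}\ge0$ for all $(x,v)\in\cR$, with strict inequality if $|x-s|\ge r$.
\end{lemma}
\proof
Let $\mathcal H$ be the convex cone of all convex functions $h$ with Lipschitz gradient that vanish near $s$ and satisfy $\ip{\nabla h(x)}{v}\ge0$ on $\cR$. Let $\cR'$ be the compact set of those rays of $\cR$ at which equality holds for every $h\in\mathcal H$. For any compact subset of $\cR\setminus\cR'$, a finite sum of elements of $\mathcal H$ gives strict inequality on that subset. So it suffices to show that $\cR'$ has no origin other than $s$.

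Suppose it has. Take $\ell$ as in the definition, and let $M$ be the maximum. By compactness there is $c\in(\ell(s),M)$ such that $\ell(v)>0$ for all $(x,v)\in\cR'$ with $\ell(x)\ge c$. The compact set
\[
\mathcal Z=\{(x,v)\in\cR\mid \ell(x)\ge c,\ \ell(v)\le0\}
\]
is disjoint from $\cR'$. Choose $h\in\mathcal H$ with $\ip{\nabla h(x)}{v}>0$ on $\mathcal Z$. The function $k=\max\{\ell-c,0\}^2$ vanishes near $s$, and $\ip{\nabla k(x)}{v}\ge0$ on $\cR\setminus\mathcal Z$. Hence $k+\Lambda h\in\mathcal H$ for large $\Lambda$. This function gives strict inequality at every ray of $\cR'$ with $\ell(x)=M$, a contradiction.
\pend

We call $v$ \emph{transversal} to a set $S$ at $s\in\partial S$ if, in orthogonal coordinates whose last axis points in the direction $v$, the set $S$ coincides near $s$ with the closed subgraph of a Lipschitz function. If $S$ has a $C^1$ boundary with outer unit normal $\nu$, this means $\ip{\nu(s)}{v}>0$.

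\begin{proposition}\label{prop:real}
Let $S\subseteq\R^n$ be nonempty and compact. Let $V$ be a smooth vector field on $\R^n$ that is transversal to $S$ at every boundary point. Assume that $\cR=\{(x,V(x))\mid x\in\partial S\}$ can be peeled to every $s\in\partial S$. Then $S=\Eff f$ for some $m$ and some $f\in\cF^m$.
\end{proposition}
\proof
We may assume that $V$ has compact support.

\emph{Step 1: local objectives.} Fix $s\in\partial S$. Straightening $V$ gives a smooth map $\xi$ from a neighborhood of $s$ to the hyperplane $V(s)^\perp$ such that $\xi(s)=0$, $D\xi\,V=0$, and $D\xi(s)$ is the orthogonal projection. Near $s$, the boundary is a Lipschitz graph over this hyperplane. Hence there is $c>0$ such that, for all small $r$,
\[
|\xi(y)-\xi(x)|\ge c|y-x|\qquad\text{for }x,y\in E=\partial S\cap(s+rB).
\]
Let $a_1,\dots,a_n$ be the vertices of a simplex in $V(s)^\perp$ with $0$ in its relative interior, and put $g_i=|\xi-a_i|^2$. For $x,y\in E$,
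\begin{multline*}
g_i(y)-g_i(x)-\ip{\nabla g_i(x)}{y-x}\\
=|\xi(y)-\xi(x)|^2+2\ip{\xi(x)-a_i}{\xi(y)-\xi(x)-D\xi(x)(y-x)}.
\end{multline*}
If $r$ and the $|a_i|$ are small, this is at least $\frac12c^2|y-x|^2$. Proposition \ref{prop:ext} gives $\tilde g_i\in\cF$ with
\[
\nabla\tilde g_i=2D\xi^{T}(\xi-a_i)\quad\text{on }E.
\]
In particular $\ip{\nabla\tilde g_i}{V}=0$ on $E$. Moreover, $0\in\co\{\nabla\tilde g_1(x),\dots,\nabla\tilde g_n(x)\}$ for all $x\in E$ such that $\xi(x)$ lies in the simplex.

\emph{Step 2: global objectives.} Take $h$ from Lemma \ref{lem:peel} for this $s$ and $r$. For large $\Lambda$, the functions $f_i=\tilde g_i+\Lambda h\in\cF$ satisfy
\begin{equation}\label{eq:obl}
\ip{\nabla f_i(x)}{V(x)}\ge0\qquad\text{for all }x\in\partial S.
\end{equation}
Since $h$ vanishes near $s$, every boundary point near $s$ minimizes a convex combination of $f_1,\dots,f_n$. Cover $\partial S$ by finitely many such neighborhoods and collect all the functions in one vector $f$. Then \eqref{eq:obl} holds for every component, and $\partial S\subseteq\Eff f$.

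\emph{Step 3: the efficient set.} Every ray with origin in $S$ meets $\partial S$. By Lemma \ref{lem:rays}(i), this gives $S\subseteq\Eff f$. By \eqref{eq:obl} and strict convexity, no point $y+tV(y)$ with $y\in\partial S$ and $t>0$ is efficient.

We claim that every $x\notin S$ close to a point $s\in\partial S$ has this form. For small $t\ge0$, the map $H_t(y)=y+tV(y)$ is a homeomorphism of $\R^n$, and $H_t^{-1}(x)$ is continuous in $(t,x)$. By transversality,
\[
H_t^{-1}(s)=s-tV(s)+O(t^2)\in\Int S
\]
for small $t>0$. Fix such a $t$. If $x\notin S$ is close to $s$, then $H_t^{-1}(x)\in\Int S$ and $H_0^{-1}(x)\notin S$. So $H_{t'}^{-1}(x)\in\partial S$ for some $t'\in(0,t)$, which proves the claim.

Thus $S$ is open and closed in the connected set $\Eff f$, and the two sets are equal.
\pend

\subsection{Smooth regions in any dimension}

Let $V$ be a vector field and $X\subseteq\R^n$. We call $x\in X$ a \emph{free point} of $X$ if there is a linear functional $\ell$ with
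\[
\ell(V(x))>0\qquad\text{and}\qquad\ell(y)<\ell(x)\ \text{ for all }y\in X\setminus\{x\}.
\]
In words, a hyperplane through $x$ has the ray $(x,V(x))$ on one side and the rest of $X$ on the other.

\begin{theorem}\label{thm:space}
Let $S\subseteq\R^n$ be the closure of a nonempty bounded open set with $C^{1,1}$ boundary. The following are equivalent.
\begin{enumerate}[(a)]
\item $S=\WMin F$ for a regular $F$ and some ordered space $(Y,C)$.
\item $S=\WMin F$ for a regular, $\R^2_+$-convex $F$ whose values are polytopes in $\R^2$.
\item $S=\Eff f$ for some $m$ and some $f\in\cF^m$.
\item There is a smooth vector field $V$, with $\ip{\nu}{V}>0$ on $\partial S$, such that every compact $X\subseteq\partial S$ with more than one point has at least two free points.
\end{enumerate}
\end{theorem}
\proof
(d)$\Rightarrow$(c). Let $s\in\partial S$, and let $\cR'$ be a compact set of rays $(x,V(x))$, $x\in\partial S$, with an origin different from $s$. The set consisting of $s$ and the origins of $\cR'$ has a free point different from $s$. The corresponding functional is as required for peeling, so Proposition \ref{prop:real} applies.

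(c)$\Rightarrow$(b) is Lemma \ref{lem:values}, and (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(d). Take $\mu,L$ for a ball containing $S+2B$. Since the boundary is compact and $C^{1,1}$, there is $\kappa>0$ with $\ip{\nu(x)}{y-x}\le\kappa|y-x|^2$ for all $x,y\in\partial S$. Fix $0<\delta<\mu/\kappa$ and put
\[
p_w(x)=\nabla\vp_w(x)+\delta\nu(x),\qquad x\in\partial S .
\]

Let $x\in\partial S$. Applying \eqref{eq:svi} to points outside $S$ that tend to $x$, we find a unit vector $v$ with $\ip{\nabla\vp_w(x)}{v}\ge0$ for all $w$. Let $0<t\le1$. By \eqref{eq:spc}, $\vp_w(x+tv)>\vp_w(x)$. A second application of \eqref{eq:spc} gives $\ip{\nabla\vp_w(x+tv)}{v}\ge\mu t$. By \eqref{eq:svi}, the open ball of radius $\mu t/L$ about $x+tv$ misses $S$. Letting $t\downarrow0$ shows that $\ip{\nu(x)}{v}>0$. Thus
\begin{equation}\label{eq:sel}
\ip{\nu(x)}{v}>0\qquad\text{and}\qquad\min_{w\in W^*}\ip{p_w(x)}{v}>0 .
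\end{equation}
These conditions are open in $x$ and convex in $v$. A partition of unity yields a smooth field $V$ such that $v=V(x)$ satisfies \eqref{eq:sel} at every $x\in\partial S$.

Let $X\subseteq\partial S$ be compact with more than one point, and let $s\in X$. The function $\psi_s$ of \eqref{eq:psi} is positive at every $y\ne s$. Otherwise \eqref{eq:spc} would give $\ip{\nabla\vp_w(s)}{s-y}>0$ for all $w$, contrary to \eqref{eq:svi}. So $\psi_s$ attains its maximum over $X$ at a point $x\ne s$. Choose $w$ with $\psi_s(x)=\vp_w(x)-\vp_w(s)$. Then $\vp_w(y)\le\vp_w(x)$ for all $y\in X$, and hence
\[
\ip{p_w(x)}{y-x}\le(\delta\kappa-\mu)|y-x|^2<0\qquad(y\in X\setminus\{x\}).
\]
Thus $x$ is a free point. Repeating the argument with $x$ in place of $s$ gives a second one.
\pend

In vector optimization, the theorem provides many nonconvex efficient sets.

\begin{corollary}
Let $S$ be as in Theorem \ref{thm:space} and strictly star shaped, that is, $\ip{\nu(x)}{x}>0$ on $\partial S$. Then $S$ is the efficient set of finitely many functions in $\cF$.
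\end{corollary}
\proof
Take $V(x)=x$. Each ray from $0$ meets $\partial S$ at most once. If a compact $X\subseteq\partial S$ has more than one point, then $\co(X\cup\{0\})$ therefore lies in no such ray. This hull is the closed convex hull of its exposed points, so it has two exposed points other than $0$. They are free points of $X$.
\pend

For two-point sets $X$, condition (d) says that each ray $(x,V(x))$ meets $S$ only in $x$. In dimension three this part of (d) is not enough.

\begin{example}\label{ex:space}\rm
Let $\Gamma$ be a smooth embedded arc on the unit sphere of $\R^3$, with end points $a,b$. Choose it so that $0$ is an interior point of the convex hull of each of its two halves. For small $\eps$, the tube $S=\Gamma+\eps B$ is a topological ball with $C^{1,1}$ boundary.

\emph{The tube is not $\WMin F$ for any admissible $F$.} Otherwise apply Lemma \ref{lem:conn} to $a$ and $b$. The nearest point map $S\to\Gamma$ is continuous, so some $c\in Z$ is mapped to the midpoint of $\Gamma$. The images of $Z_-$ and $Z_+$ then cover the first and the second half of $\Gamma$. For small $\eps$ this gives $0\in\co Z_-\cap\co Z_+\subseteq S$, which is false.

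\emph{The tube has a smooth transversal field of rays that never return.} Its boundary is parametrized by $x+\eps\nu$, where $(x,\nu)$ runs through the compact set $N$ of unit normals to $\Gamma$, including a hemisphere at each end. There is $\kappa>0$ with $\ip{\nu}{y-x}\le\kappa|y-x|^2$ for all $(x,\nu)\in N$ and $y\in\Gamma$. Write
\[
\nu=\cos\alpha\,\tau+\sin\alpha\,x,\qquad|\alpha|\le\pi/2,
\]
where $\tau$ is a unit tangent vector of the sphere at $x$. Fix a small $d>0$. The points of the sphere at spherical distance at least $d$ from $\Gamma$ form a closed topological disc $\Omega$. Fix also $0<\theta<\sin(d/2)$.

For $\alpha\ge-d/2$ put $V=\nu$. For $\alpha\le-d/2$ put $V=(\omega-x)/|\omega-x|$, where $\omega\in\Omega$ is defined as follows. For $\alpha\ge\theta-\pi/2$ let $\omega=\cos d\,x+\sin d\,\tau$, and extend $\omega$ continuously to the remaining normals by Tietze's theorem. Then $V$ is continuous on $N$. We have $\ip{V}{\nu}>0$ everywhere; for $\alpha\le\theta-\pi/2$ this follows from $\ip{V}{-x}\ge\sin(d/2)$ and $|\nu+x|\le\theta$. Each ray $(x,V)$ meets the sphere in at most one further point, and that point is not on $\Gamma$.

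Let $c_0=\min_N\ip V\nu$, and suppose $|x+\eps\nu+tV-y|\le\eps$ for some $t>0$ and $y\in\Gamma$. With $z=y-x-tV$,
\[
|z|^2\le2\eps\ip z\nu\le2\eps\bigl(2\kappa|z|^2+2\kappa t^2-c_0t\bigr).
\]
If $4\kappa\eps\le1$, this forces $t\ge c_0/(2\kappa)$. For such $t$, compactness gives a positive lower bound for $\dist(x+tV,\Gamma)$ that does not depend on $\eps$. Since $|z|\le2\eps$, this is a contradiction for small $\eps$. So no ray $(x+\eps\nu,V)$ returns to $S$. By transversality and compactness, the same holds for all uniformly close smooth fields.
\end{example}

\subsection{Sets in the plane}

In the plane, single rays do suffice. The reason is the following separation argument.

\begin{lemma}\label{lem:key}
Let $A\subseteq\R^2$ be a continuum, and let $(x,v)$ be a ray that misses $A$. If a nonzero linear functional $\ell$ attains its maximum over $\co A$ at $x\in\co A$, then $\ell(v)>0$.
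\end{lemma}
\proof
Since $x\notin A$, the line $\{\ell=\ell(x)\}$ contains points $a,b\in A$ on opposite sides of $x$. If $\ell(v)=0$, the ray contains $a$ or $b$, which is excluded. If $\ell(v)<0$, choose $u$ with $\ell(u)>0$. The union of the rays $(x,u)$ and $(x,v)$ misses $A$ and separates $a$ from $b$. This is impossible because $A$ is connected.
\pend

\begin{lemma}\label{lem:sweep}
Let $G\subseteq\R^2$ be open and connected. Let $\cR$ be a compact set of rays that miss $G$ and whose opposite rays meet $\co G$. Let $s\in\R^2$, and assume that there are continua $A$ of arbitrarily small diameter such that
\begin{enumerate}[(i)]
\item $s\in\Int A$ and $A\cap G\ne\emptyset$;
\item each ray of $\cR$ misses $A$, or its opposite ray meets $\Int\co A$.
\end{enumerate}
Then $\cR$ can be peeled to $s$.
\end{lemma}
\proof
Let $\cR'\subseteq\cR$ be compact, and suppose its set $X$ of origins contains a point other than $s$. Choose $A$ so small that $X\not\subseteq\co A$. Since $G$ is open and $\cR$ is compact, there is a finite set $P\subseteq G$ such that all opposite rays meet $\Int\co P$. Let $\gamma:[0,1]\to G$ be a path that starts in $A$ and visits every point of $P$. Put
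\[
Q_t=\co\bigl(A\cup\gamma([0,t])\bigr)\quad(0\le t\le1),\qquad Q_t=Q_1+(t-1)B\quad(t\ge1).
\]
These convex bodies increase continuously in the Hausdorff metric. Let $t>0$ be the least parameter with $X\subseteq Q_t$. If $X$ were contained in $\Int Q_t$, it would be contained in $Q_{t'}$ for some $t'<t$. So $X$ meets $\partial Q_t$. Let $\ell\ne0$ support $Q_t$ at such a point. Since $s\in\Int Q_t$, we have $\ell(s)<\max_X\ell=\max_{Q_t}\ell$.

Let $(x,v)\in\cR'$ attain this maximum. If the opposite ray meets $\Int Q_t$, then $\ell(v)>0$. Otherwise $t<1$, and by (ii) the ray misses the continuum $A\cup\gamma([0,t])$. Then $\ell(v)>0$ by Lemma \ref{lem:key}.
\pend

A \emph{piecewise smooth region} is the closed region bounded by a Jordan curve that consists of finitely many regular $C^1$ arcs, with all interior angles in $(0,2\pi)$. An \emph{exit} at $s\in\partial S$ is a transversal vector $v$ such that the ray $(s,v)$ meets $S$ only in $s$.

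\begin{theorem}\label{thm:plane}
For a piecewise smooth region $S\subseteq\R^2$, the following are equivalent.
\begin{enumerate}[(a)]
\item $S=\WMin F$ for an admissible $F$ and some ordered space $(Y,C)$.
\item $S=\WMin F$ for a regular, $\R^2_+$-convex $F$ whose values are polytopes in $\R^2$.
\item $S=\Eff f$ for some $m$ and some $f\in\cF^m$.
\item There are continuous, strictly monotone operators $T_1,\dots,T_m:\R^2\to\R^2$ such that $S$ is the set of solutions $x_0$ of the Stampacchia inequality
\[
\forall x\in\R^2\ \exists i:\quad\ip{T_i(x_0)}{x-x_0}\ge0 .
\]
\item Every boundary point of $S$ has an exit.
\end{enumerate}
\end{theorem}
\proof
Lemma \ref{lem:values} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. With $T_i=\nabla f_i$, \eqref{eq:svi} gives (c)$\Rightarrow$(d).

(a)$\Rightarrow$(e). Combine Lemma \ref{lem:rays}(ii) with Lemma \ref{lem:exit}(i) of the Appendix.

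(d)$\Rightarrow$(e). Let $\cL$ be the closed set of rays $(s,v)$ with $s\in\partial S$, $|v|=1$ and $\ip{T_i(s)}{v}\ge0$ for all $i$. A point $x$ lies outside $S$ exactly when some $v$ satisfies $\ip{T_i(x)}{v}>0$ for all $i$. Passing to limits, every boundary point is an origin in $\cL$. By strict monotonicity, each ray of $\cL$ meets $S$ only in its origin. Lemma \ref{lem:exit}(i) applies again.

(e)$\Rightarrow$(c). Let $G=\Int S$, a connected open set with closure $S$. An exit at $s$ is also an exit at all nearby boundary points. Near $s$ this follows from the subgraph representation, and away from $s$ it follows from compactness.

The exits at a fixed point $s$ form a convex set. Indeed, the transversal vectors form an open convex sector. If $v,v'$ are exits in different directions, then $G$ misses the rays $(s,v)$ and $(s,v')$. It contains the points $s-\tau v$ for small $\tau>0$, and these lie outside the convex sector between the two rays. So $G$, and hence $S$, misses the interior of that sector.

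A partition of unity now gives a smooth field $V$ such that $V(x)$ is an exit at every $x\in\partial S$. The rays of $\cR=\{(x,V(x))\mid x\in\partial S\}$ miss $G$, and their opposite rays meet $G$.

Fix $s\in\partial S$ and a small $\tau>0$. The segment $I=[s-\tau V(s),s]$ lies in $G\cup\{s\}$. Choose a closed disc $D\subseteq G$ of radius at most $\tau$ about $s-\tau V(s)$. There is $\rho>0$ such that $x-\tau V(x)\in\Int D$ whenever $|x-s|<\rho$. The union of the rays of $\cR$ with $|x-s|\ge\rho$ is closed and does not contain $s$. So it misses a closed disc $D'$ of radius at most $\tau$ about $s$. The continuum $A=D\cup I\cup D'$ satisfies (i) and (ii) of Lemma \ref{lem:sweep}, and its diameter tends to $0$ with $\tau$. Hence $\cR$ can be peeled to $s$, and Proposition \ref{prop:real} gives (c).
\pend

\begin{remark}\rm
For the convex problems constructed in (b) and (c) of Theorems \ref{thm:space} and \ref{thm:plane}, the region $S$ is also the solution set of both scalarized variational inequalities of \cite{CRS}, by Corollary 4.3 of that paper.
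\end{remark}

For polygons and smooth curves, transversality need not be checked.

\begin{corollary}\label{cor:polygon}
Let $S\subseteq\R^2$ be a simple polygon, or the closed region bounded by a regular $C^1$ Jordan curve. Then $S$ is the weakly efficient set of finitely many convex functions on $\R^2$ if and only if every boundary point is the origin of a ray that contains no other point of $S$.
\end{corollary}
\proof
Combine Theorem \ref{thm:plane} with Lemma \ref{lem:exit}(ii).
\pend

Two image dimensions always suffice in the set-valued statement (b). In the vector statement (c) the number of criteria has no bound.

\begin{example}\label{ex:teeth}\rm
Let $S$ be the union of the rectangle $[0,10k+10]\times[-1,0]$ and the $k$ bent teeth
\[
\bigl\{(x_1,x_2)\bigm| 0\le x_2\le2,\ \bigl|x_1-10j-1+|x_2-1|\bigr|\le\tfrac1{10}\bigr\},\qquad j=1,\dots,k.
\]
Rays in the directions $(\pm2,1)$ and $(0,-1)$ show that $S$ satisfies the condition of Corollary \ref{cor:polygon}. Suppose $S=\Eff f$ with $f\in\cF^m$ and $m<k$. Some tooth, say the $j$th, contains the minimizer of no $f_i$. Its tip $s=(10j,2)$ minimizes a convex combination $g$ of the criteria. For each $i$, the minimizers of $(1-\lambda)g+\lambda f_i$, $0\le\lambda\le1$, form a path in $S$ on which $f_i\le f_i(s)$. This path starts at $s$ and leaves the tooth, so its convex hull contains $z=(10j+\frac12,1)$. Hence $f_i(z)\le f_i(s)$ for all $i$, and $z$ is weakly efficient. But $z\notin S$. Therefore $m\ge k$.
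\end{example}

If an arbitrarily small error is allowed, no assumption on the boundary is needed.

\begin{theorem}\label{thm:approx}
For a nonempty compact set $S\subseteq\R^2$, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\eps>0$ there is an admissible $F$ with $S\subseteq\WMin F\subseteq S+\eps B$.
\item For every $\eps>0$ there are $m$ and $f\in\cF^m$ with $S\subseteq\Eff f\subseteq S+\eps B$.
\item $S$ is connected, and $\R^2\setminus S$ is a union of rays.
\end{enumerate}
\end{theorem}
\proof
(b)$\Rightarrow$(a) is trivial. The sets $\WMin F$ in (a) are closed by continuity, hence compact. So (a)$\Rightarrow$(c) follows from Lemma \ref{lem:rays}(i) and Lemma \ref{lem:conn}.

(c)$\Rightarrow$(b). Put $K=\co S$ and $E=\{x\mid\dist(x,S)=\eps\}$. For $0<\eta\le\eps$, let $\cR$ be the set of rays $(x,v)$ with $x\in E$ and $|v|=1$ that have distance at least $\eta$ from $S$ and whose opposite rays meet $K$. This set is compact.

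We claim that, for small $\eta$, every $x\in E$ is an origin in $\cR$. If $x\notin K$, take the direction that points from the nearest point of $K$ to $x$. Along this ray the distance to every point of $K$ increases, so the ray belongs to $\cR$. If $x\in K$, every opposite ray meets $K$. The supremum of the distances from $S$ of the rays with origin $x$ is a Lipschitz function of $x$. By (c) it is positive on the compact set $E\cap K$. This proves the claim.

The set $G=\{x\mid\dist(x,S)<\eta\}$ is open and connected. Let $s\in S$. Lemma \ref{lem:sweep}, with small discs $A\subseteq G$ about $s$, shows that $\cR$ can be peeled to $s$. Take $h$ from Lemma \ref{lem:peel} with $r=\eps$. Choose a triangle that contains $s$ in its interior and lies in the zero set of $h$. For its three vertices $a$ put
\[
f_a(x)=|x-a|^2+\Lambda h(x),
\]
where $\Lambda$ is so large that $\ip{\nabla f_a(x)}{v}>0$ on $\cR$. Every point of the triangle minimizes a convex combination of these three functions.

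Cover $S$ by finitely many such triangles and collect the functions in $f$. Then $S\subseteq\Eff f$, and $\Eff f$ misses $E$ by \eqref{eq:svi}. Since $\Eff f$ is connected, it lies in $S+\eps B$.
\pend

The error $\eps$ cannot be removed, even for polygons.

\begin{example}\rm
Let $S$ be the octagon with consecutive vertices
\[
(0,0),\ (0,1),\ (1,1),\ (1,-1),\ (-2,-1),\ (-2,2),\ (0,2),\ (-1,1).
\]
Its complement is a union of rays. In particular, from each interior point of the triangle with vertices $(0,0)$, $(-1,1)$, $(0,2)$, an ascending ray escapes between $(0,1)$ and $(0,2)$. However, every ray from $(0,0)$ contains a further point of $S$. So $S$ satisfies the conditions of Theorem \ref{thm:approx}, but by Theorem \ref{thm:plane} it is not $\WMin F$ for any admissible $F$.
\end{example}

\section{Conclusion}

For piecewise smooth plane regions, visibility from infinity plays the role that convexity plays for scalar problems. Among these regions, infinite dimensional image spaces, set values, semistrict quasiconvexity and strictly monotone operators without a primitive all produce the same solution sets as finitely many strongly convex criteria. For smooth regions in higher dimension and regular problems, the corresponding property is the existence of a field with two free points in every compact boundary set that has more than one point.

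Three questions are not settled here. We have no exact criterion for arbitrary compact sets, even in the plane. In dimension at least three, we do not know whether admissible functions yield smooth regions that regular functions do not. Finally, Example \ref{ex:teeth} gives only a lower bound for the number of criteria that a region requires.

\section{Appendix}

\begin{lemma}\label{lem:exit}
Let $S$ be a piecewise smooth region. Every boundary point has an exit in each of the following cases.
\begin{enumerate}[(i)]
\item There is a closed set $\cL$ of rays with unit directions, whose set of origins is $\partial S$, such that each ray of $\cL$ misses $\Int S$ and meets $S$ in a connected set.
\item $S$ is a polygon or has a $C^1$ boundary, and each boundary point is the origin of a ray that contains no other point of $S$.
\end{enumerate}
\end{lemma}
\proof
Fix $s\in\partial S$, with interior angle $\alpha$. Two boundary branches leave $s$. Measure angles at $s$ from the tangent of the first branch, turning through the exterior. A ray from $s$ that misses $\Int S$ has an angle in the closure of $J=(0,2\pi-\alpha)$. The transversal directions are those with angle in $J\cap(\pi-\alpha,\pi)$.

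Call $\theta\in J$ \emph{clear} if the ray with angle $\theta$ meets $S$ only in $s$. The clear angles form an open set. They also form an interval: two clear rays cut the plane into two sectors, and the connected set $\Int S$ lies in the one that contains the interior angle.

\emph{Claim.} Suppose the ray with angle $\theta$ misses $\Int S$ and meets $S$ in a segment $[s,z]$, possibly a point. If $\theta\in J$, then $\theta$ is clear. If $\theta$ is an end point of $J$, then all nearby angles in $J$ are clear.

If $\theta\in J$, the ray leaves $S$ at once, so $z=s$. By symmetry it remains to treat $\theta=0$. Take the ray as the positive horizontal axis, with small positive angles above it. The segment $[s,z]$ is an initial piece of the first branch, and $\Int S$ lies on the right of this branch. Suppose that rays with arbitrarily small positive angles return to $S$. Then they contain boundary points above the axis that accumulate at a point of $[s,z]$. These points cannot lie on the second branch near $s$, because its tangent has a different direction. So they lie on the continuation of the first branch just beyond $z$. Near $z$ this continuation does not meet the axis, and therefore it runs above the axis. The points of the ray just beyond $z$ then lie on its right, in $\Int S$. This contradiction proves the claim.

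In both cases (i) and (ii), the claim provides a clear angle. If $\alpha\ge\pi$, every clear angle gives an exit. So let $\alpha<\pi$. It suffices to find a clear angle $\theta_1\le\pi$. By symmetry there is then a clear angle $\theta_2\ge\pi-\alpha$, and the open interval of clear angles meets $(\pi-\alpha,\pi)$.

In case (i), take smooth points of the first branch that tend to $s$. The rays of $\cL$ at these points are directed into the closed outer half-planes. A limit of such rays belongs to $\cL$, has origin $s$, and has an angle in $[0,\pi]$. The claim gives $\theta_1$.

In case (ii), $S$ is a polygon, since $\alpha<\pi$. Suppose that a clear ray at $s$ has an angle larger than $\pi$. Take a point $c$ in the relative interior of the first edge, and a ray $(c,v)$ that meets $S$ only in $c$. Then $v$ points into the open outer half-plane of that edge, while the clear ray at $s$ points into the other half-plane. The two rays and the segment $[s,c]$ form a simple broken line that misses $\Int S$ and cuts the plane into two open parts. The set $\Int S$ lies in the part adjacent to the inner side of the edge. The ray $(s,v)$, apart from its origin, lies in the other part. So its angle is clear, and it is smaller than $\pi$.
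\pend

\end{document}
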